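# A note on multicollinearity in feature screening via the rank-based coefficient of correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The screening procedure XI-SIS ranks predictors by their Chatterjee coefficients with a common response. Irrelevant predictors are often strongly correlated with one another, and we ask how much of this dependence passes to their scores. We show that almost none does. Let $\phi-1$ be the largest mean square contingency between two irrelevant predictors, computed from their $n\times n$ quantile table. If $\phi\log p=o(n)$, the joint tails of any fixed number of scores factorize, and the number of false selections has the same Poisson limit as for independent predictors. The response may be continuous or discrete, and nothing is assumed about the dependence among three or more irrelevant predictors. The rate is sharp: at the boundary we obtain a Poisson–lognormal limit. For Gaussian predictors with correlation $\rho$, the transition occurs when $\sqrt{1-\rho^2}$ is of order $n^{-1}\log p\sqrt{\log\log p}$.

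**Short title**: False selections of XI-SIS

## 1 Introduction

A marginal screening method computes one score per predictor and retains the largest ones. Whether an important predictor survives therefore depends on the largest scores produced by the irrelevant predictors. For the Pearson screening of Fan and Lv (2008), these scores inherit the correlations of the design. Since the Poisson law for the extremes of equicorrelated normal variables requires $\rho\log p\to0$ (Berman 1964; Mittal and Ylvisaker 1975), even a weak common factor changes the law of the number of false selections.

Chen (2020) proposed to screen by the coefficient of Chatterjee (2021), for both continuous and binary responses, and called the procedure XI-SIS. Chen, Peng and Zhou (2026) developed a related method for censored data. Several distributional results for this coefficient are available.

- For one score with a continuous response, Liu, Shao and Xu (2026) proved a normal approximation with relative error, up to $n^{1/6}$ standard deviations.
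- Xia et al. (2024) gave a Gumbel limit for the largest pairwise coefficient of mutually independent variables.
- Shi, Drton and Han (2024) proved a central limit theorem for the conditional version of the coefficient. Their proof shows, in fixed dimension, that two nearest neighbour graphs built from dependent covariates are nearly independent.
- Olivares, Olma and Wilhelm (2025) treated arbitrarily dependent variables in the reverse orientation, with one sorting variable and many responses. There the scores remain dependent, and the maximum is calibrated by a bootstrap.

In XI-SIS the response is shared, while each predictor sorts the sample in its own way. This raises a question that the above results do not answer: *how collinear must the irrelevant predictors be before XI-SIS notices?* We find the threshold and the limit law at the threshold. The main step is an estimate of the joint tail of the scores with relative error. It holds for every design and up to a constant multiple of $\sqrt n$ standard deviations, which allows the whole range $\log p=o(n)$.

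Section 2 gives the setting, and Section 3 states the main results. Section 4 applies them to specific designs, and Section 5 discusses their scope. The proofs are in Appendices A–C.

## 2 Notation and Models

We observe $n$ independent copies of $(X,Y)$, where $X=(X_1,\cdots,X_p)^\top$. The law of $Y$ is fixed and nondegenerate, and otherwise arbitrary. The dimension and the law of $X$ may change with $n$. Let $\mathcal N\subseteq\{1,\cdots,p\}$ be a set of *irrelevant predictors*, meaning that the vector $(X_k)_{k\in\mathcal N}$ is independent of $Y$. Write $p_0=|\mathcal N|$. No model is imposed on the remaining predictors.

Ties are broken at random, independently for each predictor. Equivalently, we sort the subjects by
$$U_k=F_k(X_k-)+\eta_k\{F_k(X_k)-F_k(X_k-)\},$$
where $F_k$ is the distribution function of $X_k$ and the $\eta_k$ are independent uniform variables. Each $U_k$ is uniform on $(0,1)$. For $j\ne k$, define
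$$\phi_{jk}=n^2\sum_{u,v=1}^n \mathrm{pr}\big(\lceil nU_j\rceil=u,\ \lceil nU_k\rceil=v\big)^2,\qquad \phi_*=\max_{j\neq k\in\mathcal N}\phi_{jk}. \tag{1}$$
Thus $\phi_{jk}-1$ is Pearson's mean square contingency of the quantile table. We always have $1\le\phi_{jk}\le n$. If $(U_j,U_k)$ has a density $c_{jk}$, Jensen's inequality gives $\phi_{jk}\le\iint c_{jk}^2$.

## 3 The Methodology and Main Results

### 3.1 The coefficient as a sum over a path

Let $Y_{(1)},\cdots,Y_{(n)}$ be the responses arranged in increasing order of $U_k$. Put $r_i=\#\{j:Y_{(j)}\le Y_{(i)}\}$ and $\ell_i=\#\{j:Y_{(j)}\ge Y_{(i)}\}$. The score of the $k$th predictor is
$$\widehat\omega_k=1-\frac{n\sum_{i=1}^{n-1}|r_{i+1}-r_i|}{2\sum_{i=1}^n\ell_i(n-\ell_i)} .$$

We condition throughout on the ordered responses $y_1\le\cdots\le y_n$. Then $Y_i=y_{\pi(i)}$, where $\pi$ is a uniform permutation independent of the irrelevant predictors. Let $\bar r_i=\#\{j:y_j\le y_i\}$. Counting the responses that fall between two given ones shows that $2\sum_i\ell_i(n-\ell_i)=\sum_{i,j}|\bar r_i-\bar r_j|$.

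Let $\mathcal G_k$ be the path on $\{1,\cdots,n\}$ that joins the subjects who are consecutive in the order of $U_k$. Then
$$T_k\triangleq n\widehat\omega_k=\sum_{e\in\mathcal G_k}w_{\pi(e)},\qquad w_{ij}=\frac n{n-1}-\frac{n^2|\bar r_i-\bar r_j|}{\sum_{u,v}|\bar r_u-\bar r_v|}, \tag{2}$$
and $\sum_{i\ne j}w_{ij}=0$. For $k\in\mathcal N$, the law of $T_k$ is a permutation distribution that does not depend on $X$. It has mean zero, and we denote its variance by $\sigma^2$.

Step 1 of Appendix A shows that there is a constant $B$, depending only on the law of $Y$, such that almost surely, for all large $n$,
$$\max_{i\ne j}|w_{ij}|\le B,\qquad \sigma^2\ge n/B. \tag{3}$$
It also shows that $\sigma^2/n\to2/5$ for continuous $Y$ and $\sigma^2/n\to1$ for binary $Y$. We assume (3) from now on. The limit theorems below hold for almost every sequence of responses, and hence also unconditionally.

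### 3.2 Feature Screening Method

Put $W_k=T_k/\sigma$. Let $H(x)=\mathrm{pr}(W_k\ge x)$, $k\in\mathcal N$, be the permutation tail, so that $P_k=H(W_k)$ is the exact permutation $p$-value of any predictor. A threshold on $\widehat\omega_k$ amounts to a threshold on $P_k$. We therefore write the set retained by XI-SIS, and its number of false selections, as
$$\widehat{\mathcal I}(\alpha)=\{k:P_k\le\alpha\},\qquad K(\alpha)=|\widehat{\mathcal I}(\alpha)\cap\mathcal N| .$$

For $j,k\in\mathcal N$, let $\varrho_{jk}=\mathrm{corr}(\widehat\omega_j,\widehat\omega_k)$, and let $N_{jk}$ be the number of edges common to $\mathcal G_j$ and $\mathcal G_k$.

### 3.3 Theoretical Results

The first theorem places no condition on the joint law of the irrelevant predictors.

**Theorem 3.1.** *For every $m\ge2$ there are constants $c,C>0$, depending only on $m$ and $B$, such that the following statements hold for $n\ge C$.*

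*(a) For distinct $j,k\in\mathcal N$,*
$$|n\varrho_{jk}-E(N_{jk})|\le C,\qquad c\,\phi_{jk}\le E(N_{jk})\le C\phi_{jk}.$$

*(b) Let $k_1,\cdots,k_m\in\mathcal N$ be distinct, and let $\phi=\max_{a<b}\phi_{k_ak_b}$. If $1\le x_1,\cdots,x_m\le x\le c\sqrt n$, then*
$$\left|\frac{\mathrm{pr}(W_{k_1}\ge x_1,\cdots,W_{k_m}\ge x_m)}{H(x_1)\cdots H(x_m)}-\exp\Big(\sum_{a<b}\varrho_{k_ak_b}x_ax_b\Big)\right|\le C\Big(\frac x{\sqrt n}+\frac{\phi x}{n}\Big)e^{C\phi x^2/n}. \tag{4}$$

By part (a), the correlation of two scores is essentially the fraction of neighbouring pairs that the two orders share. It is $O(1/n)$ whenever $\phi_{jk}$ is bounded. Covariance calculations of this kind go back to Daniels (1944) and Friedman and Rafsky (1983).

The substance of the theorem is part (b), where only *pairs* of predictors enter the bound. For example, the $m$ predictors may all be linear combinations of two normal variables. As long as no two are proportional, their joint tail factorizes throughout $1\le x=o(\sqrt n)$. This includes the range in which $H$ is no longer equivalent to the normal tail.

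**Theorem 3.2.** *Suppose that $p_0\to\infty$ and $\phi_*\log p_0=o(n)$.*

*(a) The points $\{p_0P_k:k\in\mathcal N\}$ converge in distribution to a Poisson process of unit rate on $[0,\infty)$. In particular, $K(\lambda/p_0)$ converges to the Poisson distribution with mean $\lambda$, for every $\lambda>0$.*

*(b) If $\alpha_n\to0$ and $p_0\alpha_n\to\infty$, then $K(\alpha_n)/(p_0\alpha_n)\to1$ in probability.*

Theorem 3.2 calibrates XI-SIS without any estimate of the design. If $p_0/p\to1$, the threshold $-\log(1-\alpha)/p$ has familywise error rate over $\mathcal N$ tending exactly to $\alpha$.

It also locates the cutoff of the usual rule that keeps the top $d$ predictors, such as $d=[n/\log n]$. Suppose that $d\to\infty$, $d=o(p)$ and $p-p_0=o(d)$. Applying (b) with $\alpha_n=(1\pm\varepsilon)d/p$ shows that the $d$th smallest $p$-value is $\{1+o_p(1)\}d/p$. By (17) below, the $d$th largest score is then
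$$\{1+o_p(1)\}\frac\sigma n\sqrt{2\log(p/d)} ,$$
whatever the design.

The next theorem describes the boundary of the condition $\phi_*\log p_0=o(n)$.

**Theorem 3.3.** *Suppose that $p_0\to\infty$, $\log p_0=o(n)$ and $\phi_*\log p_0=O(n)$. Suppose also that, for some $\beta>0$,*
$$\max_{j\ne k\in\mathcal N}|2\varrho_{jk}\log p_0-\beta|\to0 .$$
*Then, for every $\lambda>0$, $K(\lambda/p_0)$ converges to the mixed Poisson distribution with random mean $\lambda\exp(\sqrt\beta Z-\beta/2)$, where $Z\sim N(0,1)$.*

By Jensen's inequality, the limiting probability of no false selection is now strictly larger than $e^{-\lambda}$.

To see that Theorem 3.2 is sharp, take any design in which all pairs $(U_j,U_k)$, $j\ne k\in\mathcal N$, have the same law. Suppose that $p_0\to\infty$, $\log p_0=o(n)$ and $\phi_*\log p_0\asymp n$. Then $\phi_*\to\infty$, and Theorem 3.1(a) gives $\varrho_{jk}\log p_0\asymp1$. Every subsequence has a further subsequence to which Theorem 3.3 applies, so *the Poisson limit fails for every such design*.

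## 4 Examples

### 4.1 Example 1: Gaussian predictors

**Proposition 4.1.** *Let $(X_j,X_k)$ have a Gaussian copula with correlation $\rho\in(-1,1)$, and put $\tau=\sqrt{1-\rho^2}$. Then*
$$\phi_{jk}\le\min\big\{\tau^{-2},\ 5\tau^{-1}\sqrt{\log(e+n\tau)}\big\}.$$
*If $n\tau\ge C$ and $\tau^2\log(n\tau)\le1$, then also $\phi_{jk}\ge c\,\tau^{-1}\sqrt{\log(n\tau)}$. Here $c$ and $C$ are absolute constants.*

Consider a Gaussian design with $p_0\to\infty$ and $\log p_0=o(n)$. Let $\tau_n$ be the smallest value of $\tau$ over the pairs in $\mathcal N$. Theorem 3.2 applies whenever $\tau_n$ is bounded away from zero. It also applies whenever $\tau_n/\tau_n^*\to\infty$, where
$$\tau_n^*=\frac{\log p_0\sqrt{\log\log p_0}}{n}.$$

Conversely, suppose that the design is equicorrelated, $\log p_0=o(n/\log n)$ and $\tau_n\asymp\tau_n^*$. Then $\phi_*\log p_0\asymp n$, and the Poisson limit fails.

Thus, when $p_0$ is a power of $n$, the irrelevant predictors act as independent ones until $1-|\rho|$ is as small as $n^{-2}(\log n)^2\log\log n$.

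### 4.2 Example 2: Discrete predictors

Suppose that each irrelevant predictor takes at most $L$ values, as genotypes do. With random tie breaking,
$$\phi_{jk}\le\sum_{s,t}\frac{\mathrm{pr}(X_j=s,X_k=t)^2}{\mathrm{pr}(X_j=s)\,\mathrm{pr}(X_k=t)}\le L .$$
Theorem 3.2 then holds under arbitrary dependence, provided that $p_0\to\infty$ and $L\log p_0=o(n)$.

### 4.3 Example 3: The autoregressive design

The simulations of Chen (2020) use normal predictors with correlations $0.5^{|j-k|}$. Let the response be a fixed function of $X_1,\cdots,X_4$ and independent noise. The other predictors need not be exactly independent of $Y$, but take $\mathcal N=\{k:k>4+\log n\}$.

By the Markov property, the mutual information between the $n$ responses and the $n$ copies of $(X_k)_{k\in\mathcal N}$ is at most $-\frac n2\log(1-4^{-\log n})$, which tends to zero. By Pinsker's inequality, their joint law is within $o(1)$ of the product law in total variation. Since $\phi_*\le4/3$, the conclusions of Theorem 3.2 hold unconditionally when $p_0\to\infty$ and $\log p=o(n)$.

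## 5 Summary

The dependence among irrelevant predictors reaches the upper tails of their XI-SIS scores, to first order, only through the neighbouring pairs that their orders share. The number of false selections is asymptotically Poisson when $\phi_*\log p_0=o(n)$, and this rate cannot be improved.

Our results are asymptotic and concern the irrelevant predictors only. Sure screening requires, in addition, that the scores of the important predictors exceed the cutoff found in Section 3.3. We have also assumed that the irrelevant predictors are jointly independent of $Y$, which is stronger than the marginal null hypothesis of Olivares, Olma and Wilhelm (2025). The marginal null hypothesis, and the regime $\phi_*\log p_0/n\to\infty$, are not settled here.

## Appendix A: Proof of Theorem 3.1

Relabel $k_1,\cdots,k_m$ as $1,\cdots,m$. Constants, including those in $O(\cdot)$ and $\asymp$, depend only on $m$ and $B$, and may change from line to line. For a vector $z$, write $|z|=\max_a|z_a|$.

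Let $G$ be the multigraph formed by $\mathcal G_1,\cdots,\mathcal G_m$, where the edges of $\mathcal G_a$ have colour $a$. Two parallel edges count as a cycle of length two. Let $G^\circ$ be the same graph for $m$ independent predictors, for which $\phi=1$. We write $E_\pi$ for expectation over $\pi$ alone.

The plan is to show that the joint moment generating function depends on $G$ only through its short cycles, and then to invert it. We use the following result, which is Theorem 2.3 of Barvinok and Soberón (2016) with all multiplicities equal to one.

> **Zero-free theorem.** Consider a simple graph on $\{1,\cdots,n\}$ with maximum degree $D\ge1$. For each edge $e$, let $b^e_{ij}=b^e_{ji}$ be complex numbers with $|b^e_{ij}-1|\le0.1/D$. Then $\sum_\pi\prod_eb^e_{\pi(e)}\ne0$.

Combining a zero-free region with the local nature of Taylor coefficients is an idea used by Borgs et al. (2013) and Patel and Regts (2017). The edge switching in Step 3.3 follows Erdős and Sachs (1963).

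### Step 1: Second moments given the graph

The quantity $E_\pi(w_{\pi(e)}w_{\pi(f)})$ depends only on $j=|e\cap f|$. Denote it by $\mu_j$ and put $\gamma=\mu_2-2\mu_1+\mu_0$. Then
$$E_\pi(w_{\pi(e)}w_{\pi(f)})=\mu_0+(\mu_1-\mu_0)|e\cap f|+\gamma I(e=f).$$
Sum over $e\in\mathcal G_a$ and $f\in\mathcal G_b$. All but two vertices of a path have degree two, so $\sum_{e,f}|e\cap f|=4n+O(1)$. Hence $E_\pi(T_aT_b)=b_n+\gamma N_{ab}+O(1)$, where $b_n$ does not depend on the paths.

For independent paths, $E(T_aT_b)=0$ and $E(N_{ab})\le2$, so $b_n=O(1)$. Therefore
$$E_\pi(T_aT_b)=\gamma N_{ab}+O(1),\qquad\sigma^2=\gamma n+O(1), \tag{5}$$
where the second relation is the case $a=b$. Under (3) we have $\gamma\asymp1$, and the first assertion of part (a) follows.

We now verify (3), noting that (5) used only the bound on $w$. Let $F$ be the distribution function of $Y$, and let $\xi_1,\cdots,\xi_4$ be independent copies of the nondegenerate variable $F(Y)$. By the Glivenko–Cantelli theorem and the strong law for U-statistics,
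$$n^{-3}\sum_{u,v}|\bar r_u-\bar r_v|\to D_0=E|\xi_1-\xi_2|>0\quad\text{almost surely}.$$
This bounds $w$. Expanding the square shows that
$$4\gamma=E_\pi\big(w_{\pi(1)\pi(2)}-w_{\pi(1)\pi(3)}-w_{\pi(4)\pi(2)}+w_{\pi(4)\pi(3)}\big)^2 .$$
Consequently, almost surely,
$$\gamma\to D_0^{-2}E\left[\int_0^1\{I(\xi_1>t)-I(\xi_4>t)\}\{I(\xi_2>t)-I(\xi_3>t)\}\,dt\right]^2 .$$
The integral is nonzero when $\max(\xi_1,\xi_2)<\min(\xi_3,\xi_4)$, an event of positive probability. This proves (3). Direct evaluation gives the limit $2/5$ for continuous $Y$ and $1$ for binary $Y$.

### Step 2: Short cycles and shared edges

*Step 2.1: A trace bound.* Let $L_{ia}=\lceil nU_{ia}\rceil$, and define the matrices $A_{ab}(u,v)=n\,\mathrm{pr}(L_{1a}=u,L_{1b}=v)$. They are doubly stochastic, so their operator norms are at most one. For $a\ne b$, the squared Frobenius norm of $A_{ab}$ is $\phi_{ab}$.

For fixed $\kappa>0$, the matrix $\Gamma(u,v)=e^{-\kappa(|u-v|-1)}$ has operator norm at most a constant $C_\kappa$. Take distinct subjects $i_1,\cdots,i_\ell$ and colours $a_1,\cdots,a_\ell$ that are not all equal, with indices read cyclically. Since $n|U_{ia}-U_{ja}|\ge|L_{ia}-L_{ja}|-1$,
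$$E\exp\Big(-\kappa n\sum_{t=1}^\ell|U_{i_ta_t}-U_{i_{t+1}a_t}|\Big)\le n^{-\ell}\,\mathrm{tr}\big(\Gamma A_{a_1a_2}\Gamma A_{a_2a_3}\cdots\Gamma A_{a_\ell a_1}\big)\le n^{-\ell}C_\kappa^\ell\,\phi . \tag{6}$$
For the last inequality, the colour changes at least twice around the cycle. We use the Frobenius norm for two such factors and the operator norm for the rest.

Each subject on a cycle involves at most two predictors. This is why only pairwise dependence enters the theorem.

*Step 2.2: Exponential moments.* Let $\nu_\ell=\nu_\ell(G)$ be the largest number of vertex-disjoint cycles of length $\ell$ in $G$. Each colour class is a path, so every cycle uses at least two colours.

Specify $q$ vertex-disjoint coloured cycles of length $\ell$, with $q\ell\le n/2$, and condition on the predictors of their vertices. To an edge $e=\{i,j\}$ of colour $a$, attach the open interval between $U_{ia}$ and $U_{ja}$, and let $g_e$ be its length.

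If all the specified edges are present, the intervals of each colour are disjoint and contain no other subject. Some colour has total length at least $\sum_eg_e/m$, and at least $n/2$ subjects remain. So the conditional probability that all the edges are present is at most $\exp\{-n\sum_eg_e/(2m)\}$.

The expectation of this bound factorizes over the $q$ cycles. There are at most $(nm)^{q\ell}$ ordered specifications, so (6) gives
$$E\binom{\nu_\ell}{q}\le\frac{(C^\ell\phi)^q}{q!},\qquad q\ell\le n/2 .$$

For $\ell\le n/2$, let $\tilde\nu_\ell=\min(\nu_\ell,\lfloor n/2\ell\rfloor)$. Since $\nu_\ell\le n/\ell$, we have $\nu_\ell\le3\tilde\nu_\ell$. Hence there is $C_1\ge1$ such that, for $0\le t\le1$,
$$Ee^{t\nu_\ell}\le\sum_q(e^{3t}-1)^qE\binom{\tilde\nu_\ell}q\le\exp(C_1^\ell\phi t).$$

Let $R$ be the largest integer with $2(2m)^{R+2}<n$. For large $n$ we have $2\le R\le n/2$. Define
$$V=V(G)=1+\sum_{\ell=2}^R(2C_1)^{-\ell}\nu_\ell .$$
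Hölder's inequality with exponents $2^{\ell-1}$ gives
$$Ee^{tV}\le e^{2t\phi}\quad(0\le t\le1),\qquad E(V^2)\le C\phi^2, \tag{7}$$
where the second bound follows from the first with $t=1/\phi$.

*Step 2.3: Shared edges.* We show that, for $a\ne b$,
$$c\,\phi_{ab}\le E(N_{ab})\le C\phi_{ab},\qquad\mathrm{var}(N_{ab})\le C\phi_{ab}. \tag{8}$$

Two subjects fall in the same cell of the quantile table with probability $\phi_{ab}/n^2$. The other subjects avoid the row and the column of that cell with probability at least $(1-2/n)^{n-2}\ge e^{-2}$. This gives the lower bound.

Let $N'\ge N_{ab}$ count the pairs whose ranks differ by at most two in both orders. Given a pair with gaps $g_a$ and $g_b$, put $g=\max(g_a,g_b)$. The pair is counted with probability at most
$$\mathrm{pr}\{\mathrm{Bin}(n-2,g)\le1\}\le2(1-g/2)^{n-2}\le2e^{-n(g_a+g_b)/8}.$$
Thus $E(N')\le C\phi_{ab}$, by (6) with $\ell=2$ and these two colours.

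Deleting one subject changes $N_{ab}$ by at most two. A change occurs only if that subject belongs to a pair counted by $N'$, or lies between its members in one of the two orders. Each pair accounts for at most four subjects. The Efron–Stein inequality (Boucheron, Lugosi and Massart 2013, Section 3.1) therefore gives $\mathrm{var}(N_{ab})\le16E(N')$. This proves (8) and completes part (a).

### Step 3: A deterministic comparison

Call a loopless multigraph on $\{1,\cdots,n\}$, with edges coloured $1,\cdots,m$, *admissible* if each vertex has at most two edges of each colour. Call it *regular* if each vertex has exactly two edges of each colour. For an admissible graph $J$ and $z\in\mathbb C^m$, define
$$\mathcal Z_J(z)=E_\pi\exp\Big(\sum_{e\in J}z_{a(e)}w_{\pi(e)}\Big),$$
where $a(e)$ is the colour of $e$.

*Step 3.1: The effect of one edge.* Merge parallel edges by multiplying their factors. The resulting simple graph has degree at most $2m$, and each merged weight has at most $2m$ factors.

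By the zero-free theorem, there is $\delta>0$ such that $\mathcal Z_J\ne0$ in a neighbourhood of $\{|z|\le\delta\}$. For $\delta$ small enough, this remains true if the factor $e^{z_aw}$ of one edge is replaced by $1+t(e^{z_aw}-1)$, for any complex $|t|\le2$.

So if $J+e$ is admissible, then $\mathcal Z_J+t(\mathcal Z_{J+e}-\mathcal Z_J)\ne0$ for all $|t|\le2$. This means that $|\mathcal Z_{J+e}/\mathcal Z_J-1|<1/2$. The analytic logarithms $\mathcal L_J=\log\mathcal Z_J$, normalized by $\mathcal L_J(0)=0$, therefore satisfy
$$|\mathcal L_{J+e}(z)-\mathcal L_J(z)|\le1,\qquad|z|\le\delta. \tag{9}$$

Let $\mathcal L_{J,r}$ be the homogeneous part of degree $r$ in the Taylor series of $\mathcal L_J$. Since $w$ has mean zero, $\mathcal L_{J,1}=0$. If $J$ and $J'$ are admissible and their symmetric difference has $d$ edges, then (9) and Cauchy's estimate give
$$|\mathcal L_{J,r}(z)-\mathcal L_{J',r}(z)|\le d\,(|z|/\delta)^r. \tag{10}$$

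*Step 3.2: Graphs without short cycles.* We claim that, for $r\ge2$, the polynomial $\mathcal L_{J,r}$ is the same for all regular $J$ with no cycle of length at most $r$.

Expand the exponential in $\mathcal Z_J$. The coefficients of degree at most $r$ depend on $J$ only through the numbers $\mathrm{inj}(S,J)$ of colour-preserving injective homomorphisms from coloured graphs $S$ with at most $r$ edges. We show that these numbers do not depend on $J$, by induction on the number of vertices of $S$.

- If $S$ contains a cycle, the number is zero.
- If $S$ is a tree, any homomorphism that is injective on each neighbourhood is injective, because $J$ has no cycle of length at most $r$. Such maps are counted by growing the tree from a root. By regularity, their number depends only on $n$ and $S$.
- If $S$ is the disjoint union of nonempty graphs $S_1$ and $S_2$, then
$$\mathrm{inj}(S_1,J)\,\mathrm{inj}(S_2,J)=\mathrm{inj}(S,J)+\sum_{S'}\mathrm{inj}(S',J).$$
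Here $S'$ runs over the ways of identifying some vertices of $S_1$ with distinct vertices of $S_2$, with parallel edges of the same colour merged. Each $S'$ has fewer vertices than $S$ and at most $r$ edges, so the induction hypothesis applies.

This proves the claim.

*Step 3.3: Removing short cycles.* Let $J$ be regular and $2\le r\le R$. We construct a regular graph with no cycle of length at most $r$, using at most $2m3^r\sum_{\ell\le r}\nu_\ell(J)$ switchings. Each switching deletes two edges and inserts two.

We treat $\ell=2,\cdots,r$ in turn. Suppose that the current graph has no cycle shorter than $\ell$, and let $uv$ be an edge on an $\ell$-cycle. At most $2(2m)^{R+2}<n$ vertices lie within distance $R+1$ of $\{u,v\}$. Hence there is an edge $u'v'$ of the same colour with both ends at distance greater than $R$ from $\{u,v\}$. Replace $uv$ and $u'v'$ by $uu'$ and $vv'$, keeping the colour.

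A new cycle that contains an old path from $\{u,v\}$ to $\{u',v'\}$ is longer than $R$. Any other new cycle consists of both new edges, an old path from $u$ to $v$ avoiding $uv$, and an old path from $u'$ to $v'$ avoiding $u'v'$. Each of these paths has length at least $\ell-1$, so the cycle has length at least $2\ell$. Thus the switching creates no cycle of length at most $\ell$.

Let $s_\ell$ be the total number of switchings through stage $\ell$, with $s_1=0$. Fix a largest family of vertex-disjoint $\ell$-cycles of the original graph $J$. At the start of stage $\ell$, every $\ell$-cycle contains either a previously inserted edge or an original edge that meets this family. There are at most $2s_{\ell-1}+2m\ell\nu_\ell(J)$ such edges, and we always choose $uv$ among them. Therefore
$$s_\ell\le3s_{\ell-1}+2m\ell\nu_\ell(J).$$
Since $\ell\le3^\ell$, the stated bound follows.

*Step 3.4: Comparison with a fixed graph.* By Step 3.3 there is a regular graph $G^*$ with no cycle of length at most $R$. Put $\Delta_G=\mathcal L_G-\mathcal L_{G^*}$, with homogeneous parts $\Delta_{G,r}$. We claim that
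$$|\Delta_{G,r}(z)|\le(C|z|)^r\,V(G),\qquad r\ge2. \tag{11}$$

For $r\le R$, close the $m$ paths of $G$ into cycles. This makes the graph regular and increases each $\nu_\ell$ by at most $m$. Now apply Step 3.3, Step 3.2 and (10), and use $\sum_{\ell\le r}\nu_\ell\le(2C_1)^rV$.

For $r>R$, apply (10) with $d\le2mn$, and use $n\le2(2m)^{r+2}$. This proves (11).

After decreasing $\delta$, summation gives, for $|z|\le\delta$,
$$|\Delta_G(z)|\le C|z|^2V,\qquad|\Delta_G(z)-\Delta_{G,2}(z)|\le C|z|^3V. \tag{12}$$

### Step 4: The joint moment generating function

Let $M(t)=Ee^{tT_1}$, and define
$$\mathcal R(z)=\frac{E\exp(\sum_az_aT_a)}{\prod_aM(z_a)},\qquad Q(z)=\sigma^2\sum_{a<b}\varrho_{ab}z_az_b .$$
By part (a), $|Q(z)|\le C\phi|z|^2$.

The scores of independent predictors are independent given $\pi$, with a law that does not depend on $\pi$. Hence $E\mathcal Z_{G^\circ}(z)=\prod_aM(z_a)$, and so
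$$\mathcal R(z)=\frac{Ee^{\Delta_G(z)}}{Ee^{\Delta_{G^\circ}(z)}} .$$
By (7) and (12), the denominator is $1+O(|z|^2)$ for $|z|\le\delta$, with $\delta$ decreased if necessary.

By (5),
$$\mathcal L_{G,2}(z)=\frac{\sigma^2}2\sum_az_a^2+\gamma\sum_{a<b}z_az_bN_{ab}+O(|z|^2).$$
Apply this to $G^\circ$ and take expectations. Since $E|\Delta_{G^\circ,2}|\le C|z|^2$ by (7) and (11), we get $\mathcal L_{G^*,2}(z)=\frac12\sigma^2\sum_az_a^2+O(|z|^2)$. Together with (5) and (12), this gives
$$|\Delta_G(z)-Q(z)|\le C|z|^2\Big\{1+\sum_{a<b}|N_{ab}-E(N_{ab})|\Big\}+C|z|^3V .$$
By (7) and (8), the right side has $L^2$ norm at most $C(|z|^2\sqrt\phi+|z|^3\phi)$.

Now use $|e^\Delta-e^Q|\le|\Delta-Q|e^{|\Delta|+|Q|}$, the Cauchy–Schwarz inequality, (7) and (12). The factors $|z|\sqrt\phi$ and $|z|^2\phi$ can be absorbed into $e^{C\phi|z|^2}$, and we obtain
$$|\mathcal R(z)-e^{Q(z)}|\le C|z|e^{C\phi|z|^2},\qquad|z|\le\delta. \tag{13}$$

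### Step 5: The marginal tail

By (9), the function $\Lambda=\log M$ is analytic with $|\Lambda|\le n$ on a fixed disc about zero. Also $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(0)=\sigma^2\asymp n$. We can thus fix $\delta_0\in(0,\delta/2)$ such that $|\Lambda'''|\le Cn$ and $\mathrm{Re}\,\Lambda''\ge\sigma^2/2$ on the disc of radius $2\delta_0$.

For $1\le x\le c\sqrt n$, let $\theta\in(0,\delta_0)$ solve $\Lambda'(\theta)=\sigma x$. Then
$$\theta=\frac x\sigma\{1+O(x/\sqrt n)\}\asymp\frac x{\sqrt n},\qquad\Lambda(\theta)-\theta\sigma x=-\frac{x^2}2+O(x^3/\sqrt n).$$

Tilt the law of $T_1$ by $e^{\theta T_1}/M(\theta)$. Let $\psi$ be the characteristic function of $T_1-\sigma x$ under the tilted law, and put $v^2=\Lambda''(\theta)\asymp n$. By Taylor's formula, for $|s|\le\delta_0$,
$$|\psi(s)|\le e^{-cns^2},\qquad|\psi(s)-e^{-v^2s^2/2}|\le Cn|s|^3e^{-cns^2}.$$
Esseen's smoothing inequality (Feller 1971, Section XVI.3) shows that the tilted law of $T_1-\sigma x$ is within $C/\sqrt n$ of $N(0,v^2)$ in Kolmogorov distance.

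Let $g(t)=e^{-\theta t}I(t\ge0)$, and let $\bar g$ be the tilted expectation of $g(T_1-\sigma x)$. Then $H(x)=e^{\Lambda(\theta)-\theta\sigma x}\bar g$. The function $g$ has total variation two, and $Eg(vZ)\asymp1/(1+\theta v)$ for $Z\sim N(0,1)$. So, if the constant $c$ in the range of $x$ is small enough,
$$\bar g=Eg(vZ)+O(n^{-1/2})\asymp\frac1{\theta\sqrt n}\asymp\frac1x. \tag{14}$$

The atoms of the tilted law are at most $C/\sqrt n$. We conclude that, for $1\le x\le c\sqrt n$,
$$H(x)\asymp\frac1x\exp\Big\{-\frac{x^2}2+O\Big(\frac{x^3}{\sqrt n}\Big)\Big\},\qquad\mathrm{pr}(W_1=x)\le\frac{Cx}{\sqrt n}H(x). \tag{15}$$

### Step 6: Inversion

Let $c_0>0$ be a small constant. If $\phi>c_0n$, then (4) holds for large $C$, because (15) shows that both terms on its left side are at most $Ce^{Cx^2}$. We therefore assume that $\phi\le c_0n$, and we write
$$\mathcal E=\Big(\frac x{\sqrt n}+\frac{\phi x}n\Big)e^{C\phi x^2/n}.$$

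*Step 6.1: Smooth test functions.* Let $\theta_a,\psi_a,g_a,\bar g_a$ be the objects of Step 5 for $x_a$, and put $\theta=(\theta_1,\cdots,\theta_m)$. Let $\mu$ be the image, under $(T_a-\sigma x_a)_{a\le m}$, of the measure with density $\exp(\sum_a\theta_aT_a)/\prod_aM(\theta_a)$. Let $\mu^\circ$ be the product of the $m$ tilted marginal laws.

The Fourier transforms of $\mu$ and $\mu^\circ$ are $\mathcal R(\theta+is)\prod_a\psi_a(s_a)$ and $\prod_a\psi_a(s_a)$, respectively. The ratio in (4) equals $\mu(\otimes_ag_a)/\prod_a\bar g_a$, and $\mu^\circ(\otimes_ag_a)=\prod_a\bar g_a$.

For $|s|\le\delta_0$, (13) and part (a) give
$$|\mathcal R(\theta+is)-e^{Q(\theta)}|\le C\{|\theta|+|s|+\phi|s|(|\theta|+|s|)\}e^{C\phi(|\theta|^2+|s|^2)}.$$
For small $c_0$, the factor $e^{C\phi|s|^2}$ is dominated by the Gaussian decay of $\prod_a|\psi_a(s_a)|$.

Call a continuous integrable function *band-limited* if its Fourier transform vanishes outside $[-\delta_0,\delta_0]$. For band-limited $f_1,\cdots,f_m$, Fourier inversion yields
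$$|\mu(\otimes f_a)-e^{Q(\theta)}\mu^\circ(\otimes f_a)|\le C\mathcal E\prod_a\frac{\|f_a\|_1}{\sqrt n},\qquad|\mu^\circ(\otimes f_a)|\le C\prod_a\frac{\|f_a\|_1}{\sqrt n}. \tag{16}$$

*Step 6.2: Removing the smoothing.* Let $\chi$ be the probability density proportional to $\{\sin(\delta_0t/4)/t\}^4$, and take $f_a=g_a*\chi$. This function is nonnegative and band-limited, with $\|f_a\|_1=1/\theta_a$.

Let $|dg_a|$ be the variation measure of $g_a$, which has mass two. Since $\chi$ has a finite second moment, Chebyshev's inequality gives
$$|g_a(t)-f_a(t)|\le C\int\frac{|dg_a|(u)}{1+(t-u)^2}.$$
The function
$$\chi_2(t)=\frac{\sin^2(\delta_0t/2)}{t^2}+\frac{\cos^2(\delta_0t/2)}{(t-\pi/\delta_0)^2}$$
is band-limited and is at least $c/(1+t^2)$. Here $\pi$ denotes the usual constant. Hence $|g_a-f_a|\le h_a$, where $h_a=C|dg_a|*\chi_2$ is band-limited and $\|h_a\|_1\le C$. It follows that
$$|\otimes g_a-\otimes f_a|\le\otimes(f_a+h_a)-\otimes f_a .$$

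The right side is a sum of $2^m-1$ products, each containing at least one factor $h_a$. Each product has $L^1$ norm at most $C|\theta|/\prod_a\theta_a$. Apply (16) to these products and to $\otimes f_a$. Since $|\theta|e^{Q(\theta)}\le C\mathcal E$, we obtain from (14) that
$$\Big|\mu(\otimes g_a)-e^{Q(\theta)}\prod_a\bar g_a\Big|\le C\mathcal E\prod_a\frac1{\theta_a\sqrt n}\le C\mathcal E\prod_a\bar g_a .$$

Finally, $Q(\theta)=\sum_{a<b}\varrho_{ab}x_ax_b+O(\phi x^3n^{-3/2})$. The resulting change in $e^{Q(\theta)}$ is absorbed into $\mathcal E$ by enlarging $C$. This proves (4). $\square$

## Appendix B: Proofs of Theorems 3.2 and 3.3

### Step 1: Thresholds

Let $\alpha\to0$ with $\log(1/\alpha)=o(n)$. By (15), for large $n$ we have $0<H(c\sqrt n)<\alpha/2$ and $H(1)>\alpha$. So there is a smallest support point $x_\alpha$ of $W_k$ with $H(x_\alpha)\le\alpha$, and $\{P_k\le\alpha\}=\{W_k\ge x_\alpha\}$.

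Let $x'$ be the preceding support point. Then $H(x')>\alpha$ and $1\le x'<c\sqrt n$. The first part of (15) gives $x'=o(\sqrt n)$, and the second part gives
$$H(x_\alpha)=H(x')-\mathrm{pr}(W_k=x')\ge\{1-o(1)\}\alpha .$$
In particular $x_\alpha<c\sqrt n$, and another use of (15) yields
$$H(x_\alpha)\sim\alpha,\qquad x_\alpha\sim\sqrt{2\log(1/\alpha)}. \tag{17}$$

In both theorems the levels satisfy $\log(1/\alpha)=O(\log p_0)$ and $\phi_*\log p_0=O(n)$. Thus $x_\alpha\to\infty$, $x_\alpha=o(\sqrt n)$ and $\phi_*x_\alpha^2=O(n)$, so the right side of (4) tends to zero. For fixed $m$, uniformly over distinct $k_1,\cdots,k_m\in\mathcal N$,
$$\mathrm{pr}(P_{k_1}\le\alpha_1,\cdots,P_{k_m}\le\alpha_m)\sim\alpha_1\cdots\alpha_m\exp\Big(\sum_{a<b}\varrho_{k_ak_b}x_{\alpha_a}x_{\alpha_b}\Big). \tag{18}$$

### Step 2: Proof of Theorem 3.2

By Theorem 3.1(a), the exponent in (18) is $O(\phi_*\log p_0/n)=o(1)$. Take $\alpha_a=\lambda_a/p_0$, and apply inclusion–exclusion in each coordinate. The joint factorial moments of the numbers of points $p_0P_k$ in disjoint bounded intervals then converge to those of independent Poisson variables. This proves (a).

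For (b), relations (17) and (18) give $E(K)\sim p_0\alpha_n$ and $E\{K(K-1)\}\sim(p_0\alpha_n)^2$, where $K=K(\alpha_n)$. Chebyshev's inequality completes the proof. $\square$

### Step 3: Proof of Theorem 3.3

The moments of the proposed limit grow too fast for a direct application of the method of moments. We therefore recover the mixing variable from counts at less stringent thresholds.

Put $K=K(\lambda/p_0)$. For rational $\varepsilon\in(0,1)$, define
$$S_\varepsilon=K(p_0^{-\varepsilon^2})/p_0^{1-\varepsilon^2}.$$
For $0<\varepsilon\le1$, let $\Theta_\varepsilon=\exp(\varepsilon\sqrt\beta Z-\varepsilon^2\beta/2)$. Write $(K)_r$ for the falling factorial. We claim that
$$E\{(K)_rS_{\varepsilon_1}\cdots S_{\varepsilon_l}\}\to E\{(\lambda\Theta_1)^r\Theta_{\varepsilon_1}\cdots\Theta_{\varepsilon_l}\}. \tag{19}$$

Expand the left side as a sum over indices. By (17) and (18), the terms with distinct indices contribute in the limit $\lambda^r\exp(\beta\sum_{a<b}\varepsilon_a'\varepsilon_b')$, where the list $(\varepsilon_a')$ consists of $r$ ones followed by $\varepsilon_1,\cdots,\varepsilon_l$. This equals the right side of (19).

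In the remaining terms, each block of coinciding indices contains at most one index from $(K)_r$. In each block, keep only the indicator belonging to that index if there is one, and any one indicator otherwise. The exponent in (18) is bounded, and each discarded indicator leaves a factor $p_0^{-(1-\varepsilon^2)}\to0$. These terms therefore vanish in the limit, which proves (19).

The countable family $\{K,(S_\varepsilon)\}$ is tight. Let $\{K^*,(S^*_\varepsilon)\}$ be any subsequential limit in distribution. All moments are bounded, so the limit has the mixed moments given by (19).

The variables $(\Theta_\varepsilon-1)/(\varepsilon\sqrt\beta)$ converge to $Z$ in every $L^q$ as $\varepsilon\to0$. The variables $(S^*_\varepsilon-1)/(\varepsilon\sqrt\beta)$ have the same joint moments, so they are Cauchy in every $L^q$. Their limit $Z^*$ has the moments of $N(0,1)$, and hence is standard normal. Passing to the limit in the mixed moments gives
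$$E\{(K^*)_r(Z^*)^l\}=E\{(\lambda\Theta_1)^rZ^l\},\qquad r,l\ge0 .$$

Polynomials are dense in $L^2$ of the normal law. Therefore, almost surely,
$$E\{(K^*)_r\mid Z^*\}=\big(\lambda e^{\sqrt\beta Z^*-\beta/2}\big)^r\quad\text{for all }r .$$
A Poisson law is determined by its moments, so $K^*$ is conditionally Poisson with the stated mean. Every subsequential limit thus has the same law. $\square$

## Appendix C: Proof of Proposition 4.1

We may take the margins to be standard normal and $\rho\ge0$. The squared Gaussian copula density integrates to $\tau^{-2}$, which gives the first bound.

Let $I_1,\cdots,I_n$ be the quantile intervals of $N(0,1)$, and let $A(u,v)=\mathrm{pr}(X_k\in I_v\mid X_j\in I_u)$. The matrix $A$ is doubly stochastic, and the conditional density of $X_k$ is at most $1/(\tau\sqrt{2\pi})$. Hence
$$\phi_{jk}=\sum_{u,v}A(u,v)^2\le\sum_v\max_uA(u,v)\le\sum_v\min\Big(1,\frac{|I_v|}{\tau\sqrt{2\pi}}\Big).$$
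Take $L=\sqrt{2\log(e+n\tau)}$. The intervals contained in $[-L,L]$ contribute at most $2L/(\tau\sqrt{2\pi})$. The number of other intervals is at most $ne^{-L^2/2}+2\le3/\tau$. This proves the second bound.

For the lower bound, take $L=\sqrt{\log(n\tau)}$. On $[-L,L]$ the normal density is at least $(2\pi n\tau)^{-1/2}$. So, for large $n\tau$, each set $I_v\cap[-L,L]$ has length at most $\tau$. It follows that $[-L,L]$ contains at least $cL/\tau$ disjoint intervals $D$, each of which is a union of consecutive $I_v$ and has length between $\tau$ and $2\tau$.

For $t\in D$, the assumption $\tau L\le1$ gives $|\rho t-t|\le\tau^2L\le\tau$. Since $X_k$ given $X_j=t$ is $N(\rho t,\tau^2)$, we have $\mathrm{pr}(X_k\in D\mid X_j=t)\ge c$. By the Cauchy–Schwarz inequality,
$$\sum_{I_u,I_v\subseteq D}A(u,v)^2\ge\mathrm{pr}(X_k\in D\mid X_j\in D)^2\ge c^2 .$$
Summing over the intervals $D$ completes the proof. $\square$
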